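# Chebyshev Consensus without a Common Counter or Common Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the Chebyshev consensus algorithm when every agent picks its own parameters and restarts its iteration counter at its own times. The network is fixed, the rounds are synchronous and the weights are symmetric or reversible. We show that convergence is decided by one matrix inequality in which the counters play no role. For an explicit range of parameters, including the optimal ones, no pattern of restarts gives a worse rate than the underlying memoryless iteration.

The acceleration, however, is fragile. For any time horizon there is a network on which one restart per agent reduces the speed-up over that horizon to a factor of at most three. Fixed gains remove this weakness. If they are tuned up to a constant factor and each agent leaves $K$ rounds between its own restarts, the error decays on the time scale $\sqrt\chi+\chi/K$, where $\chi$ is the time scale without acceleration. This order is sharp. Restarts can also move the consensus value far from the data. For symmetric nonnegative weights and symmetric parameters, we give an implementation that keeps the exact average and the same bounds.

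## I. Introduction

Chebyshev polynomials are a standard way to accelerate linear iterations, from the solution of linear systems [2] to decentralized optimization [3]. Montijano, Montijano and Sagüés [1] analyzed their use in distributed consensus. In their algorithm each agent combines its last two states with those of its neighbors. The coefficients depend on two spectral estimates and on the number of iterations already executed. Second order recurrences with fixed gains [4], [5], [6] reach the same order of speed, and in the experiments of [1] the two approaches behave similarly.

These analyses assume that the agents already agree on the parameters and, in the Chebyshev case, on the counter. That agreement is lost when one agent starts late, loses its memory or revises an estimate. The recent method of Dvinskikh et al. [7] for changing networks does use restarts, but they are simultaneous. They are triggered by a common schedule, by an external detector, or by flooding and rollback.

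Some results allow unequal parameters. The Chebyshev recurrence is an over-relaxation method on a doubled system [2], and Ostrowski's energy argument [8] for such methods tolerates variable relaxation factors. Local relaxation [9] uses factors that depend on the node but not on time. Uncoordinated momentum is allowed in [10], provided that it is small. To our knowledge, it has not been asked whether the *acceleration* of consensus survives when the counters disagree.

In this paper we answer that question for a fixed network with reversible weights. We first give the exact convergence condition, which is close in spirit to [8]. The main results concern speed. For parameters in an explicit range we determine the worst rate over all restart patterns. We then show that one restart per agent can bring the Chebyshev algorithm within a factor three of that rate, for a time proportional to the size of the network. Well tuned fixed gains stay accelerated under the same restarts. Thus two methods that are nearly equivalent with a common counter can differ by an unbounded factor without it.

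Section II gives the background and Section III describes the algorithm with local counters. Sections IV and V treat arbitrary and infrequent restarts respectively. Section VI studies the consensus value, and Section VII concludes. The longer proofs are in the Appendix. All the results are analytical, and explicit examples take the place of simulations.

## II. Background on Chebyshev Consensus

The Chebyshev polynomials of the first kind satisfy $T_k(\cosh\theta)=\cosh k\theta$. Consider $N$ agents with states $x_i(n)$ and a weight matrix $A=[a_{ij}]$ compatible with their communication graph.

**Assumption 2.1 (Reversible weights).** We have $A\mathbf 1=\mathbf 1$, and $w_ia_{ij}=w_ja_{ji}$ for some positive numbers $w_i$. The eigenvalues of $A$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.

This assumption holds throughout. For symmetric matrices we take $w_i=1$. The non-symmetric weights used in the experiments of [1] are also reversible.

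Given $-1<\lambda_m<\lambda_M<1$, let
$$c=\frac{2}{\lambda_M-\lambda_m},\qquad d=\frac{\lambda_M+\lambda_m}{\lambda_M-\lambda_m}.$$
The algorithm of [1] computes $x(n)=T_n(cA-dI)x(0)/T_n(c-d)$ by a three-term recurrence. The following facts are established there.

- It converges if $\lambda_N>\lambda_m+\lambda_M-1$.
- The optimal parameters are $\lambda_m=\lambda_N$ and $\lambda_M=\lambda_2$.
- With *symmetric parameters*, $\lambda_m=-\lambda_M$, it is faster than $A^n$ if $\lambda_M<2\sigma/(1+\sigma^2)$, where $\sigma=\max\{|\lambda_2|,|\lambda_N|\}$.

## III. Consensus Algorithm with Local Parameters and Counters

Agent $i$ now has its own parameters $-1<\lambda_m^i<\lambda_M^i<1$, with corresponding $c_i,d_i$. Define $\theta_i>0$ by $\cosh\theta_i=c_i-d_i$, and put
$$m_i=1-\tfrac12(\lambda_m^i+\lambda_M^i),\qquad B=I-\operatorname{diag}(m_i)^{-1}(I-A).$$
Row $i$ of $B$ is row $i$ of $(c_iA-d_iI)/(c_i-d_i)$. If every agent uses symmetric parameters, then $B=A$.

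Round $n\ge0$ produces $x(n+1)$. In that round agent $i$ has a counter $k_i(n)$, which is zero if the agent *restarts* and is $k_i(n-1)+1$ otherwise. Round 0 counts as a restart of every agent. The iteration is $x(1)=Bx(0)$ and, for $n\ge1$,
$$x_i(n+1)=(1+\beta_i(n))\,(Bx(n))_i-\beta_i(n)\,x_i(n-1).\tag{1}$$
We call $\beta_i\in[0,1)$ the *gain* and $\gamma_i=(1-\beta_i)/(1+\beta_i)$ the *damping*. A restarting agent uses $\beta_i=0$, so $\gamma_i=1$. For a counter $k\ge1$ we consider two rules.

| Rule | Gain | Damping |
|---|---|---|
| Chebyshev | $T_{k-1}(c_i-d_i)/T_{k+1}(c_i-d_i)$ | $\tanh\theta_i\,\tanh k\theta_i$ |
| Fixed gain | $e^{-2\theta_i}$ | $\tanh\theta_i$ |

With common parameters and no later restarts, the first rule is Algorithm 1 of [1]. The second is its limit as $k\to\infty$, which for symmetric parameters is the recurrence of [4]. Under both rules the gain is at most $1/T_2(c_i-d_i)<1$.

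We use the inner product $\langle x,y\rangle=\sum_i w_im_ix_iy_i$ and its norm. Since
$$\langle x,(I-B)y\rangle=x^T\operatorname{diag}(w_i)(I-A)y,$$
the matrix $B$ is self-adjoint. Its largest eigenvalue is 1, which is simple and has eigenvector $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and define
$$e(x)=\|x\|^2-\|Bx\|^2 .$$
When the other eigenvalues of $B$ exceed $-1$, we let $\sigma\in(0,1)$ be any bound on their moduli and put $\chi=1/(1-\sigma^2)$. Then $e$ measures the squared disagreement:
$$\chi^{-1}\|\Pi x\|^2\le e(x)\le\|\Pi x\|^2.\tag{2}$$

Finally, let $\Gamma(n)=\operatorname{diag}(\gamma_i(n))$ and
$$z(n)=Bx(n)-x(n-1),\qquad f(n)=x(n+1)-Bx(n),\qquad v(n)=x(n+1)-x(n-1),$$
$$E(n)=\|x(n)\|^2+\|x(n-1)\|^2-2\langle x(n),Bx(n-1)\rangle .$$

**Lemma 3.1.** For any gains in $[0,1)$ and any $n\ge1$,
$$f(n)=\tfrac12(I-\Gamma(n))v(n),\qquad z(n)=\tfrac12(I+\Gamma(n))v(n),\tag{3}$$
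$$E(n)=\|z(n)\|^2+e(x(n))=\|f(n-1)\|^2+e(x(n-1)),\tag{4}$$
$$E(n+1)=E(n)-\langle v(n),\Gamma(n)v(n)\rangle.\tag{5}$$
In particular, $e(x(n))\le E(n)\le E(1)=e(x(0))$.

*Proof.* Equation (1) says that $f_i=\beta_iz_i$. Together with $v=z+f$, this gives (3). Expanding the squares gives (4). Lastly, $E(n+1)-E(n)=\langle v,f-z\rangle$ and $f-z=-\Gamma v$. ∎

**Remark 3.2.** We prove Lemma 3.1 and the bounds of Theorems 4.2 and 5.3 in a slightly wider setting, needed in Section VI. The state space may be any orthogonal sum of Euclidean spaces, one per agent. The operator $B$ may be any self-adjoint operator with spectrum in $[-\sigma,\sigma]\cup\{-1,1\}$. Then $\Pi$ is the spectral projection for $[-\sigma,\sigma]$.

## IV. Analysis with Arbitrary Restarts

We first decide when the algorithm converges. After that we find how slow it can be.

**Theorem 4.1 (Convergence of the algorithm).** Consider either rule. If
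$$\operatorname{diag}(w_i)\,\bigl(I+A-\operatorname{diag}(\lambda_m^i+\lambda_M^i)\bigr)\quad\text{is positive definite},\tag{6}$$
then $x(n)$ converges geometrically to a multiple of $\mathbf 1$, for every initial state and every pattern of restarts. If (6) fails, there is an initial state for which no pattern of restarts leads to consensus.

*Proof.* See the Appendix. ∎

Condition (6) holds as soon as each agent separately satisfies the condition $\lambda_N>\lambda^i_m+\lambda^i_M-1$ of [1]. In particular it holds for all symmetric parameters. We assume (6) from now on.

**Theorem 4.2 (No slower than $B^n$).** Suppose that
$$0\le\beta_i(n)\le\frac{2\sigma^2}{3-\sigma^2}\qquad\text{for all } i,n,\tag{7}$$
the gains being otherwise arbitrary. Then
$$e(x(n))\le\sigma^{2n}e(x(0))\qquad\text{for all }n.\tag{8}$$
Under either rule, (7) holds for every pattern of restarts if
$$\frac1{c_i-d_i}\le\frac{2\sigma}{\sqrt{3+\sigma^2}}\qquad\text{for all } i.\tag{9}$$

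*Proof.* See the Appendix. ∎

If $\sigma$ is the modulus of an eigenvalue of $B$, equality holds in (8) when $x(0)$ is the eigenvector and all agents restart in every round. So $\sigma$ is the exact worst-case rate. The optimal common parameters have $1/(c-d)=\sigma$ and satisfy (9).

**Remark 4.3.** For symmetric parameters, (9) reads $\lambda_M^i\le2\sigma/\sqrt{3+\sigma^2}$. Each agent may even change its parameter within this range in every round, by any rule it likes.

The wider range $\lambda_M<2\sigma/(1+\sigma^2)$ of [1] is not valid with restarts. If $A$ is singular, restarting every second round multiplies a null vector by $-\lambda_M^2/(2-\lambda_M^2)$ in each period. The rate $\sigma$ then requires $\lambda_M\le\sigma\sqrt{2/(1+\sigma^2)}$. We have not located the exact threshold between this bound and (9).

## V. Analysis with Infrequent Restarts

With optimal parameters and a common counter, $n$ rounds multiply the error by at most $1/\cosh n\theta\le2e^{-n/\sqrt\chi}$. One might expect rare restarts to preserve this speed. They need not, even if no agent restarts more than once.

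Label the agents by the integers modulo $N$. Let $R$ be the ring matrix, $(Rx)_i=(x_{i-1}+x_{i+1})/2$.

**Theorem 5.1 (Loss of acceleration).** Let $0<\sigma<1$, let $N\ge8$ be a multiple of 4, and let
$$A=\sigma R+(1-\sigma)\mathbf 1\mathbf 1^T/N.\tag{10}$$
Let all agents use the Chebyshev rule with $\lambda_M=-\lambda_m=\sigma$. There are an initial state $x(0)\ne0$ and a pattern with at most one restart per agent after round 0 such that $x(n)$ always has mean zero and
$$\|x(n)\|_2\ge\tfrac12\sigma^{3n}\|x(0)\|_2\qquad\text{for }1\le n\le N/2-2.$$

*Proof.* The eigenvalues of $A$ other than 1 are $\sigma\cos(2\pi j/N)$, $0<j<N$, so their largest modulus is $\sigma$. Take $x_1(0)=1$, $x_{-1}(0)=-1$ and all other entries zero. For $4\le i<N/2$, let agents $i$ and $-i$ restart in round $i-3$.

By symmetry $x_{-i}(n)=-x_i(n)$ for all $n$. Hence the mean is zero and $Ax(n)=\sigma Rx(n)$. It follows that $x_i(n)=0$ for $n+1<i\le N/2$.

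We have $x_2(1)=\sigma/2$. In round $n$, with $1\le n\le N/2-3$, agent $n+2$ has counter 1 and gain $\sigma^2/(2-\sigma^2)$. Therefore (1) gives
$$x_{n+2}(n+1)=\frac{\sigma}{2-\sigma^2}\,x_{n+1}(n)\ge\sigma^3x_{n+1}(n).$$
So $x_{n+1}(n)\ge\sigma^{3n}/2$ in the stated range. The mirror entry has the same modulus, and $\|x(0)\|_2=\sqrt2$. ∎

Thus $n$ Chebyshev rounds achieve about as much as $3n$ ordinary ones. In this example each restarting agent holds the value zero until its restart. The same trajectory therefore occurs if these agents simply start late.

The effect also appears on a plain ring, where it lasts for many laps.

**Proposition 5.2.** Let $A=R$ with $N\ge9$ odd, and use the Chebyshev rule with $\lambda_M=-\lambda_m=\sigma=\cos(\pi/N)$. Let agent $i$ restart in the rounds $n\equiv i-2\pmod N$. Let $x_0(0)=1$ and let the other initial states be zero. Then for $1\le n\le N^2/60$ and every real $\alpha$, one of $x(n)$, $x(n-1)$ is at distance at least $1/8$ from $\alpha\mathbf 1$ in the maximum norm.

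*Proof.* Put $r(n)=x_n(n)-x_{n+1}(n-1)$, so that $r(1)=1/2$. In round $n\ge1$, agent $n+1$ has counter 1 and damping $\sin^2(\pi/N)$. Its component of $f-z=-\Gamma v$ is
$$r(n+1)-r(n)=-\sin^2(\pi/N)\,v_{n+1}(n).$$
By Lemma 3.1, $\|v(n)\|^2\le4E(1)=2$. Hence $r(n)\ge1/2-\sqrt2\,\pi^2n/N^2\ge1/4$. ∎

If the same agents restart simultaneously every $N$ rounds, each period divides the error by at least $\cosh N\theta>3$. Staggering the restarts changes the time from order $N$ to order at least $N^2$.

The cause is visible in the table of Section III. Just after a restart, the Chebyshev damping is of order $\theta^2$ instead of $\theta$. A pulse that always meets recently restarted agents is hardly damped. This is a discrete counterpart of a ray that avoids a moving observation region of the wave equation [11]. The next theorem gives three situations in which the acceleration survives.

**Theorem 5.3 (Acceleration with restarts).** Let $q\ge1$ and $1\le K\le\infty$, and suppose that
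$$q^{-1}\le\sqrt\chi\,\tanh\theta_i\le q\qquad\text{for all } i.\tag{11}$$
Assume one of the following.

1. The gains are fixed, and the restarts of *each agent* after round 0 are at least $K$ rounds apart.
2. Either rule is used, and the rounds in which *some agent* restarts, round 0 included, are at least $K$ apart.
3. Either rule is used, and in every round $n\ge1$ each agent restarts independently with probability $1/K$.

Then, for an absolute constant $C$,
$$e(x(n))\le2\exp\left(-\frac{n}{Cq^2(\sqrt\chi+\chi/K)}\right)e(x(0)).\tag{12}$$
In case 3 the left side is replaced by its expectation.

*Proof.* See the Appendix. ∎

For symmetric parameters, (11) says that each $1-(\lambda_M^i)^2$ is within a factor $q^2$ of $1-\sigma^2$. The pattern of Theorem 5.1 satisfies the spacing condition of case 1 with $K=\infty$, and $q=1$ there. So case 1 is false for the Chebyshev rule.

**Remark 5.4.** The order $\sqrt\chi+\chi/K$ cannot be improved in cases 1 and 2. Take common parameters with $\cosh\theta=1/\sigma$, and restart all agents every $K$ rounds. In each period, the norm of an eigenvector with eigenvalue $\pm\sigma$ is multiplied by
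$$\frac1{\cosh K\theta}=e^{-K\theta}(1+\tanh K\theta)$$
under the Chebyshev rule. With fixed gains the factor is $e^{-K\theta}(1+K\tanh\theta)$, which is no smaller. The claim follows from $\log\cosh K\theta\le\min\{K\theta,K^2\theta^2\}$ and $\theta\le\sinh\theta=1/(\sigma\sqrt\chi)$.

## VI. Analysis of the Consensus Value

Unequal gains do not preserve the average, and the deviation can be large.

**Proposition 6.1.** Take the network and the parameters of Theorem 5.1, with $\theta\le1/4$, and let $x(0)=(1,1,-1,-1,1,1,-1,-1,\dots)$. There is a pattern with at most two restarts per agent after round 0 for which the consensus value is at least $\sigma\sqrt\chi/8-1/2$.

*Proof.* Here $x(1)=Ax(0)=0$ and $E(1)=N$. Let the agents with $x_i(0)=1$ restart in round 1, and let all agents restart in round $h=\lfloor1/(2\theta)\rfloor\ge2$.

Let $u(n)$ be the mean of $x(n+1)-x(n)$. Then $u(1)=1/(2\cosh2\theta)\ge1/2-\theta^2$. For $2\le n<h$, the difference $u(n)-u(n-1)$ is the mean of $-\Gamma v$. Its modulus is at most $2n\theta^2$, because $\gamma_i(n)\le n\theta^2$ and $\|v\|^2\le4N$. Thus
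$$u(n)\ge\tfrac12-n(n+1)\theta^2\ge\tfrac14\qquad(1\le n<h).$$
The mean of $x(h)$ is therefore at least $(h-1)/4\ge1/(8\theta)-1/2$, and $1/\theta\ge\sigma\sqrt\chi$. After the common restart the mean stays constant. ∎

The drift disappears if each agent stores the last message received on each link instead of its own previous state. Iterations on directed links with common parameters appear in [12] and [13], and the underlying product of reflections is that of Szegedy [14]. Here we use this form with individual gains. The index $j$ runs over the agents with $a_{ij}>0$, possibly including $i$.

> **Algorithm 1.** Consensus with link memory, agent $i$.
>
> In each round $n=0,1,2,\dots$:
>
> 1. If $n=0$, set $\psi_{ij}(0)=x_i(0)$. Otherwise set $\psi_{ij}(n)=(1+\beta_i(n))x_i(n)-\beta_i(n)\psi_{ji}(n-1)$.
> 2. Send $\psi_{ij}(n)$ to agent $j$ and receive $\psi_{ji}(n)$.
> 3. Set $x_i(n+1)=\sum_ja_{ij}\psi_{ji}(n)$.

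**Theorem 6.2 (Exact average).** Let $A$ be symmetric with nonnegative entries, and let every agent use symmetric parameters. Let $\bar x$ be the mean of $x(0)$. Algorithm 1 has the following properties.

1. If the gains agree in each round, its states are those of (1).
2. For any gains in $[0,1)$, the mean of $x(n)$ is $\bar x$ and $\|x(n)-\bar x\mathbf 1\|_2\le\|x(0)-\bar x\mathbf 1\|_2$.
3. Theorems 4.2 and 5.3 hold with $e(x)$ replaced by $\|x-\bar x\mathbf 1\|_2^2$.

*Proof.* See the Appendix. ∎

In particular, under (7) we have $\|x(n)-\bar x\mathbf 1\|_2\le\sigma^n\|x(0)-\bar x\mathbf 1\|_2$ in every round, whatever the counters do. This is exactly the guarantee of $A^n$. With fixed gains that also satisfy (11), the accelerated bound holds at the same time, and the agents need not coordinate their restarts.

We end with two comments on the assumptions.

- *Fixed topology and synchronous rounds.* The agents need not agree on the number of the round, but they all communicate in every round. Our results do not cover the changing networks of [1] and [7].
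- *Fixed centers.* The sums $\lambda_m^i+\lambda_M^i$ may differ between agents. They define the inner product, so the proofs require them to be constant in time.

## VII. Conclusions

On a fixed network with reversible weights, Chebyshev consensus needs neither common parameters nor a common counter in order to converge. Within the range (9), its worst rate is that of the memoryless iteration. Its acceleration does depend on the counters, and can be lost even when every agent restarts at most once. Well tuned fixed gains tolerate uncoordinated restarts with the optimal order of speed. For symmetric nonnegative weights and symmetric parameters, storing the memory on the links also retains the exact average.

## References

[1] E. Montijano, J. I. Montijano and C. Sagüés. Chebyshev polynomials in distributed consensus applications. arXiv:1111.4825, 2011.

[2] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

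[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[4] S. Muthukrishnan, B. Ghosh and M. H. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory of Computing Systems*, 31, 1998.

[5] B. Oreshkin, M. Coates and M. Rabbat. Optimization and analysis of distributed averaging with short node memory. *IEEE Transactions on Signal Processing*, 58, 2010.

[6] A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.

[7] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

[8] A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica e delle sue Applicazioni*, 14, 1954.

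[9] C.-C. J. Kuo, B. C. Levy and B. R. Musicus. A local relaxation method for solving elliptic PDEs on mesh-connected arrays. *SIAM Journal on Scientific and Statistical Computing*, 8, 1987.

[10] R. Xin and U. A. Khan. Distributed heavy-ball: a generalization and acceleration of first-order methods with gradient tracking. *IEEE Transactions on Automatic Control*, 65, 2020.

[11] J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Trélat. Geometric control condition for the wave equation with a time-dependent observation domain. *Analysis & PDE*, 10, 2017.

[12] P. Diaconis and L. Miclo. On the spectral analysis of second-order Markov chains. *Annales de la Faculté des Sciences de Toulouse*, 22, 2013.

[13] P. Rebeschini and S. Tatikonda. Accelerated consensus via Min-Sum Splitting. *NeurIPS*, 2017.

[14] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

[15] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

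[16] V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method*. Masson and Wiley, 1994.

[17] A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugaliae Mathematica*, 46, 1989.

## Appendix

### A. Proof of Theorem 4.2

The gains are diagonal in the basis of the agents, but $B$ is not. We connect the two bases by a sector inequality, as in the circle criterion and in [15].

Let $\rho=\sigma^2$. Since $f_i=\beta_iz_i$, condition (7) gives, in every round $n\ge1$,
$$2\rho\langle f,z\rangle-(3-\rho)\|f\|^2=\sum_i\beta_i\bigl(2\rho-(3-\rho)\beta_i\bigr)\|z_i\|^2\ge0,\tag{13}$$
where $\|z_i\|$ is the norm of the component of agent $i$.

Now take an orthonormal basis of eigenvectors of $B$. For an eigenvalue $b$ define
$$\omega_b(p,a)=\begin{cases}\rho(1-b^2)p^2+(bp-\rho a)^2,&|b|\le\sigma,\\ \rho(bp-a)^2,&b=\pm1.\end{cases}$$
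Let $a,p,a'$ be the coordinates of $x(n-1),x(n),x(n+1)$ along one eigenvector. Let $W(n)$ be the sum of $\omega_b(p,a)$ over the basis, so that $W(n)\ge\rho\,e(x(n))$.

The coordinates of $z(n)$ and $f(n)$ are $\zeta=bp-a$ and $\varphi=a'-bp$. Put $s=2\rho\varphi\zeta-(3-\rho)\varphi^2$. Expanding both sides shows that
$$\rho\,\omega_b(p,a)-\omega_b(a',p)-\rho s=\begin{cases}\rho(bp-\rho a-\varphi)^2+(1-\rho)(\rho-b^2)a'^2,&|b|\le\sigma,\\ \rho^2(\zeta-\varphi)^2+2\rho(1-\rho)\varphi^2,&b=\pm1.\end{cases}$$
Both expressions are nonnegative. The sum of $s$ over the basis is the left side of (13). Therefore
$$W(n+1)\le\rho\,W(n).\tag{14}$$

For $n=1$ we have $p=ba$. Then $\omega_b=0$ if $b=\pm1$, and otherwise
$$\rho^2(1-b^2)a^2-\omega_b(ba,a)=(1-\rho)\,b^2(\rho-b^2)a^2\ge0.$$
Hence $W(1)\le\rho^2e(x(0))$, and (8) follows from (14).

Finally, since $T_2(t)=2t^2-1$, the inequality $1/T_2(c_i-d_i)\le2\sigma^2/(3-\sigma^2)$ is equivalent to (9). ∎

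### B. Proof of Theorem 4.1

The quadratic form of the matrix in (6) is $\langle x,(I+B)x\rangle$. So (6) holds exactly when all eigenvalues of $B$ exceed $-1$.

Suppose that (6) holds. The gains are bounded by a number smaller than 1, so (7) holds if we take $\sigma$ close enough to 1. By (2) and (8), $\Pi x(n)\to0$ geometrically. The term of $W(n)$ with $b=1$ is $\rho\|(I-\Pi)(x(n)-x(n-1))\|^2$. By (14), $(I-\Pi)x(n)$ also converges geometrically.

Suppose that (6) fails, and let $x(0)$ be an eigenvector with eigenvalue $b\le-1$. If $b=-1$, then $x(n)=(-1)^nx(0)$ solves (1) for all gains. If $b<-1$, Lemma 3.1 gives $e(x(n))\le e(x(0))<0$ for all $n$. Since $e$ vanishes on multiples of $\mathbf 1$, consensus is not reached. ∎

### C. Proof of Theorem 5.3

We use a discrete form of the multiplier method for damped waves [16]. Put
$$\ell=\lceil8\sqrt\chi\rceil\le9\sqrt\chi,\qquad\Lambda=q^2(1+\sqrt\chi/K),\qquad y(n)=\Pi x(n).$$
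Fix a window of rounds $n_0\le n<n_0+\ell$, with $n_0\ge1$. All sums over $n$ run over this window. In case 3 we condition on the restarts before round $n_0$. In the other cases the expectations can be ignored.

If $E(n_0)=0$ the energy stays zero, so we may normalize $E(n_0)=1$. By (2) and Lemma 3.1, for $n\ge n_0$,
$$\|z(n)\|\le1,\qquad\|v(n)\|\le2,\qquad\|y(n-1)\|\le\sqrt\chi\le\ell/8.\tag{15}$$
Let $D=\sum_n\langle v,\Gamma v\rangle=1-E(n_0+\ell)$ and $\delta=\mathbb ED$. We show that $\Lambda\delta$ is bounded below by an absolute constant.

*Step 1: an identity.* Let $\Phi(n)=\langle y(n-1),z(n)\rangle$, so $|\Phi(n)|\le\ell/8$. Splitting $E(n+1)$ with $\Pi$ gives
$$E(n+1)=\langle y(n+1),f(n)\rangle-\Phi(n+1)+\|(I-\Pi)f(n)\|^2 .$$
Substituting $y(n+1)=y(n-1)+\Pi v$ and $f=z-\Gamma v$, we get
$$E(n+1)=\Phi(n)-\Phi(n+1)-\langle y(n-1),\Gamma v\rangle+\langle\Pi v,f\rangle+\|(I-\Pi)f\|^2 .$$
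The last two terms add up to at most $\|v\|^2$, because $\|f\|\le\|v\|/2$. Also $E(n+1)\ge1-D$. Summing over the window and applying the Cauchy–Schwarz inequality,
$$\frac34\le\delta+\frac{\sqrt{\delta\,\mathbb EG}}{\ell}+\frac1\ell\,\mathbb E\sum_n\|v(n)\|^2,\qquad G=\sum_n\langle y(n-1),\Gamma(n)y(n-1)\rangle.\tag{16}$$

*Step 2: the bound $\mathbb EG\le64\Lambda\ell^2$.* In cases 1 and 2 each agent satisfies
$$\sum_n\gamma_i(n)\le\ell/K+1+q\ell/\sqrt\chi\le10\Lambda.$$
Each $y(n-1)$ equals $y(n_0-1)$ or $y(n_0)$ plus some of the vectors $\Pi v$ of the window. By Minkowski's inequality and (15),
$$\Bigl(\sum_i\max_n\|y_i(n-1)\|^2\Bigr)^{1/2}\le\|y(n_0-1)\|+\|y(n_0)\|+\sum_n\|v(n)\|\le\tfrac94\ell .$$
So $G\le10\Lambda(9\ell/4)^2\le64\Lambda\ell^2$.

In case 3, given the restarts before round $n$, the expectation of $\gamma_i(n)$ is at most
$$1/K+q/\sqrt\chi\le10\Lambda/\ell.\tag{17}$$
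Those restarts determine $y(n-1)$. Hence $\mathbb EG\le10\Lambda\chi\le64\Lambda\ell^2$.

*Step 3: the bound*
$$\frac1\ell\,\mathbb E\sum_n\|v(n)\|^2\le\frac14+12\Lambda\delta+51\sqrt{\Lambda\delta}.\tag{18}$$
Let $k_0=\lceil\min\{K,\ell\}/48\rceil$. Call an agent *young* in round $n$ if it restarted in one of the previous $k_0-1$ rounds. Any other agent has counter 0 or at least $k_0$. We have $\theta_i\ge\tanh\theta_i\ge1/(q\sqrt\chi)$, and $\tanh t\ge t/2$ on $[0,1]$. So the damping of an agent that is not young is at least
$$\gamma_*=\frac{\min\{K,\ell\}}{96q^2\chi}\ge\frac1{12\Lambda\ell}.$$
The pairs $(i,n)$ with $\gamma_i(n)\ge\gamma_*$ contribute at most $\delta/(\gamma_*\ell)\le12\Lambda\delta$ to the left side of (18). We now go through the cases.

In case 1, all pairs have $\gamma_i(n)\ge\tanh\theta_i\ge\gamma_*$, so (18) holds.

In case 2, at most $2\ell/K+1\le3\ell/\min\{K,\ell\}$ restart rounds can make an agent young within the window. Each affects $k_0-1\le\min\{K,\ell\}/48$ rounds. So at most $\ell/16$ rounds contain a young agent, and by (15) they contribute at most $1/4$.

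In case 3 with $K\le\ell$ we argue directly. The vector $z(n)$ is determined before the restarts of round $n$, and a restarting agent has $\gamma_i=1$ and $v_i=z_i$. Hence
$$\mathbb E\langle v,\Gamma v\rangle\ge\mathbb E\|z\|^2/K\ge\mathbb E\|v\|^2/(4K),$$
and the left side of (18) is at most $4\delta$.

In case 3 with $K>\ell$ we compare with the undamped motion, an idea of Haraux [17]. Let $x^0$ solve $x^0(n+1)=2Bx^0(n)-x^0(n-1)$ and agree with $x$ at times $n_0-1$ and $n_0$. It does not depend on the restarts in the window. Its energy is constant, so $v^0(n)=x^0(n+1)-x^0(n-1)$ satisfies $\|v^0(n)\|\le2$.

Let $E'$ be the energy $E$ evaluated on $x-x^0$. Then $E'(n_0)=0$ and, as in (5),
$$E'(n+1)-E'(n)=-\langle v-v^0,\Gamma v\rangle\le\langle v^0,\Gamma v\rangle.$$
By (17) and the Cauchy–Schwarz inequality, $\mathbb EE'(n)\le\sqrt{40\Lambda\delta}$ for $n_0\le n\le n_0+\ell$. Identity (4) holds for any sequence, and it gives $\|v-v^0\|^2\le2E'(n)+2E'(n+1)$.

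The first $k_0-1$ rounds of the window contribute at most $1/12$ to (18). In each later round an agent is young with probability at most $(k_0-1)/K\le1/48$. Therefore
$$\mathbb E\sum_{i\text{ young}}\|v_i\|^2\le\frac{2}{48}\|v^0\|^2+2\,\mathbb E\|v-v^0\|^2\le\frac16+8\sqrt{40\Lambda\delta}.$$
Since $1/12+1/6=1/4$ and $8\sqrt{40}<51$, this proves (18).

*Step 4: conclusion.* Combining (16), Step 2 and (18),
$$\tfrac12\le13\Lambda\delta+59\sqrt{\Lambda\delta}.$$
So $\delta\ge\eta/\Lambda$ with $\eta=10^{-5}$. Each window thus multiplies the expected energy by at most $e^{-\eta/\Lambda}$. There are $\lfloor(n-1)/\ell\rfloor\ge n/\ell-1$ complete windows between $E(1)$ and $E(n)$. Lemma 3.1 now gives (12) with $C=9/\eta$. We have not tried to optimize this constant. ∎

### D. Proof of Theorem 6.2

Adding a constant to all states and messages gives another solution, so we may assume $\bar x=0$. On the arrays indexed by the pairs with $a_{ij}>0$, use the inner product $\sum a_{ij}\psi_{ij}\psi'_{ij}$. Define
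$$(S\psi)_{ij}=\psi_{ji},\qquad(Vx)_{ij}=x_i,\qquad Q=I-VV^*.$$
Then $S$ is a self-adjoint involution, $V$ is an isometry, $Q$ is an orthogonal projection and $V^*SV=A$. Let $\beta(n)$ multiply the entry $(i,j)$ by $\beta_i(n)$. It commutes with $Q$. Algorithm 1 reads
$$\psi(0)=Vx(0),\qquad x(n)=V^*S\psi(n-1),\qquad\psi(n)=\bigl(I-(I+\beta(n))Q\bigr)S\psi(n-1).\tag{19}$$
In particular $V^*\psi(n)=x(n)$ for all $n\ge0$.

With a common gain, applying $V^*S$ to step 1 of the algorithm gives $x(n+1)=(1+\beta)Ax(n)-\beta x(n-1)$. This is property 1. Since $SV\mathbf 1=V\mathbf 1$, we also have $\mathbf 1^Tx(n+1)=\mathbf 1^Tx(n)$ for arbitrary gains.

For the bounds we reduce (19) to (1). The range of $Q$ is an orthogonal sum of one subspace per agent. On it define the self-adjoint contraction $B'=-QSQ$.

Suppose that $B'\xi=b\xi$ with $\xi\ne0$ and $|b|<1$. Then $S\xi=-b\xi+Vu$ with $u=V^*S\xi$, and $u\ne0$ because $S$ preserves norms. Applying $V^*S$ gives $Au=bu$, so $|b|\le\sigma$. Thus $B'$ fits the setting of Remark 3.2.

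Since $x(0)\perp\mathbf 1$, we can solve $(I-A^2)u_0=x(0)$. Let $\xi(n)$ be the solution of (1) for $B'$, with the same gains and with
$$\xi(0)=QSVu_0=SVu_0-VAu_0,\qquad\xi(1)=B'\xi(0).$$
We claim that $\psi(n)=\xi(n+1)+S\xi(n)$. For $n=0$ the right side is $VV^*S\xi(0)=V(I-A^2)u_0=\psi(0)$. If the claim holds for $n-1$, then (19) gives
$$\psi(n)=S\xi(n)+\xi(n-1)-(I+\beta(n))\bigl(\xi(n-1)-B'\xi(n)\bigr)=S\xi(n)+\xi(n+1).$$
Consequently $x(n)=V^*S\xi(n)$, and
$$\|x(n)\|_2^2=\|\xi(n)\|^2-\|B'\xi(n)\|^2\qquad\text{for all }n\ge0.$$
The right side is $e(\xi(n))$ for the operator $B'$. Applying Lemma 3.1 and Theorems 4.2 and 5.3 to $\xi$ gives properties 2 and 3. ∎
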